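\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}[1]{\langle #1\rangle}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cU}{\mathcal U}

\begin{document}

\title{Gauss-Optimal Unbiased Estimators for Multivariate Cumulants of Every Order and Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best unbiased estimators for the cumulant $C_n(x_1,\dots,x_n)$ of real average-free variables, for every order $n\ge3$ and every sample size $m\ge2$ that permits unbiased estimation. Estimators have to be unbiased for all average-free laws and are compared on Gaussian data. If the covariance matrix is known, the least variance is an explicit multiple of its permanent. If it is unknown, one polynomial estimator is exactly minimax, relative to that least variance, among all measurable unbiased estimators. It loses at most the factor $(m+2n-2)/(m+n-2)\le2$ at any covariance matrix, and it always outperforms Fisher's k-statistic. The third order gain of $5/2$ found by Schefczik and H\"agele becomes $1+n!!/(n-1)!!$ at odd order $n$, and the gain is exponential for $m=n$. Closed formulas are given up to order six. We also decide the conjecture that the reduced fourth order estimators are always Gauss-optimal. It holds for four average-free variables with arbitrary covariance, but fails by an unbounded factor if one average is unknown.
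\end{abstract}

\begin{IEEEkeywords}
cumulant, higher order statistics, k-statistics, minimax estimation, permanent, unbiased estimator.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{C}{umulants} of order three and higher measure how far a signal is from being Gaussian. When the deviation is weak, the measurement time is set by the variance that a cumulant estimator has on Gaussian data. If nothing is known about the signal, the best unbiased estimators are Fisher's k-statistics \cite{fisher,halmos}, which are available for any order and any number of variables \cite{smith}. Many signals, however, are known to have zero average. The possible benefit of this knowledge was recently pointed out again in connection with higher order spectra \cite{sifft}.

The obvious way to use it is to drop all terms of the cumulant that contain an average. Blagouchine and Moreau studied the resulting fourth order estimator of one variable \cite{blag}. Schefczik and H\"agele derived such \emph{reduced} estimators for several variables up to order four \cite{sh}. They discovered that the reduced estimator $\overline{x^3}$ is a poor choice. Optimizing a two-parameter family of polynomials in $m$ samples, they lowered its Gaussian variance from $15\sigma^6/m$ to $6(m+4)\sigma^6/(m(m+1))$. They also treated third order cumulants of independent variables and the fourth order cumulant of one variable. For several variables they conjectured that the reduced fourth order estimators are always Gauss-optimal. We know of no later work on this conjecture, on Gauss-optimal estimators of higher order, or on the case of unknown correlations.

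Here we solve the problem for average-free variables at all orders and for all covariance matrices $\Sigma$, and we allow every measurable unbiased estimator to compete. Theorem~\ref{thm} gives the least variance for known $\Sigma$, an exactly minimax estimator $c_n^{\rm(Go)}$ for unknown $\Sigma$, and a bound on the gap between the two that is uniform in $n$, $m$, and $\Sigma$. The main estimator of \cite{sh} is the case of one variable and $n=3$. Table~\ref{tab:over} gives an overview.

Several tools are taken from earlier work. Hoeffding described the symmetric unbiased estimators of zero under moment conditions \cite{hoeffding}, see also \cite{nifisher}. The projection argument of Section~\ref{sec:known} is a Hilbert space form of his result and is related to the higher order variance bounds of \cite{robins}. The minimax proof uses the differential inequality method of Hodges and Lehmann \cite{hl}. The step from one variable to many rests on a sharp upper bound for certain Wick sums, whose positivity was used by Frenkel \cite{frenkel}.

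Sections~\ref{sec:cum} and \ref{sec:est} introduce cumulants and their polynomial estimators, and Section~\ref{sec:var} computes variances. The optimal estimators are derived in Section~\ref{sec:go} and written out for low orders in Section~\ref{sec:low}. Section~\ref{sec:c4} settles the fourth order conjecture. A numerical comparison and a proof of consistency follow. Three longer proofs are placed in the appendices.

\begin{table}[t]
\centering
\caption{Gaussian variance divided by $\per\Sigma$ for unbiased estimators of $C_n$.}
\label{tab:over}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{llll}
Estimator & Samples & Uses $\Sigma$ & $V/\per\Sigma$\\ \hline
k-statistic $\hat K$ & $m\ge n$ & no & $\sum_\pi w_\pi$\\
reduced estimator $\hat R$ & $m\ge\lfloor n/2\rfloor$ & no & at least $\sum'_\pi(5/2)^{N_3(\pi)}w_\pi$ in the worst case\\
$c_n^{\rm(Go)}$, minimax & $m\ge\lfloor n/2\rfloor$ & no & at most $\frac{m+2n-2}{m+n-2}\sum'_\pi w_\pi$\\
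$c_n^{(\Sigma)}$, optimal at $\Sigma$ & $m\ge\lfloor n/2\rfloor$ & yes & $\sum'_\pi w_\pi$\\ \hline
\end{tabular}

\smallskip
The weights $w_\pi$ and the primed sum over partitions are defined in Section~\ref{sec:cum}.
\end{table}

\section{Cumulants}
\label{sec:cum}
Let $\vec x=(x_1,\dots,x_n)$ be a real random vector and $x_B=\prod_{r\in B}x_r$. As in \cite{sh}, angle brackets denote expected values, an overline denotes the mean of $m$ i.i.d.\ samples, and $m_k=m(m-1)\cdots(m-k+1)$. The cumulant is
\begin{equation}
C_n(x_1,\dots,x_n)=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{B\in\pi}\E{x_B},
\label{eq:cum}
\end{equation}
where $\pi$ runs over the partitions of $\{1,\dots,n\}$ and $|\pi|$ is the number of blocks. A primed sum will run only over partitions without blocks of size one. With $N_3(\pi)$ the number of blocks of size three, we put
\begin{equation}
w_\pi=\frac{((|\pi|-1)!)^2}{m_{|\pi|}},\qquad
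\beta=\sideset{}{'}\sum_\pi w_\pi,\qquad
\delta=\sideset{}{'}\sum_\pi N_3(\pi)\,w_\pi\le\frac n3\,\beta .
\label{eq:beta}
\end{equation}

Prior knowledge is described by a finite-dimensional space $\cU$ of polynomials in $\vec x$. A law is \emph{admitted} if all its moments are finite and $\E u=0$ for all $u\in\cU$. Unless stated otherwise, $\cU$ is spanned by $x_1,\dots,x_n$, so that all variables are average-free. An estimator is any Borel function of the samples. It is \emph{unbiased} if it is integrable with expected value $C_n$ under every admitted law. The same terms are used for the cumulant $C_n(x,\dots,x)$ of one variable.

We write $V_\Sigma(c)$ for the variance of $c$ under the centered Gaussian law with covariance matrix $\Sigma$, which may be singular. The permanent is $\per\Sigma=\sum_s\prod_r\Sigma_{r,s(r)}$, summed over all permutations $s$. For one variable of variance $\sigma^2$ it equals $n!\,\sigma^{2n}$.

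Throughout we assume
\begin{equation}
n\ge3,\qquad m\ge\max(2,\lfloor n/2\rfloor).
\label{eq:range}
\end{equation}
No unbiased estimator exists for $m<\lfloor n/2\rfloor$, by the degree argument of Halmos \cite{halmos}. Indeed, take an average-free law of one variable whose higher moments are all positive, give it weight $\epsilon$, and put the remaining weight at zero. Then (\ref{eq:cum}) has degree $\lfloor n/2\rfloor$ in $\epsilon$, whereas the expected value of an estimator has degree at most $m$.

\section{Estimators for $C_n$}
\label{sec:est}
For $\pi=\{B_1,\dots,B_k\}$ let $[\pi]$ be the mean of $x_{B_1,i_1}\cdots x_{B_k,i_k}$ over all $m_k$ choices of distinct sample indices $i_1,\dots,i_k$. Its expected value is $\prod_{B\in\pi}\E{x_B}$. For one variable with samples $\xi=(\xi_1,\dots,\xi_m)$ only the block sizes matter, and we write for instance $[3,2]=m_2^{-1}\sum_{i\ne j}\xi_i^3\xi_j^2$. The reduced estimator and, for $m\ge n$, the k-statistic of one variable are
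\begin{equation}
R=\sideset{}{'}\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,[\pi],\qquad
K=\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\,[\pi].
\label{eq:RK}
\end{equation}

Let $\cP_k$ be the space of homogeneous polynomials of degree $k$ in $\xi$. We split it as $\cP_k=\cN_k\oplus\cW_k$. Here $\cN_k$ is spanned by the monomials in which some exponent equals one, and $\cW_k$ by all other monomials. Thus $R\in\cW_n$ and $K\in R+\cN_n$.

Each $f\in\cP_n$ has a unique symmetric coefficient tensor $A$, which defines a multivariate version $\hat f$:
\begin{equation}
f=\sum A_{i_1\dots i_n}\xi_{i_1}\cdots\xi_{i_n},\qquad
\hat f=\sum A_{i_1\dots i_n}x_{1,i_1}\cdots x_{n,i_n}.
\end{equation}
In practice one replaces each bracket by the mean of all $[\pi]$ with the same block sizes. If $f\in\cN_n$, every term of $\hat f$ contains some sample index exactly once and has expected value zero. Hence $\hat f$ is an unbiased estimator of $C_n(x_1,\dots,x_n)$ for every $f\in R+\cN_n$.

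\section{The Variances of Estimators}
\label{sec:var}
\subsection{One variable}
We use the inner product $(\cdot,\cdot)$ on polynomials for which distinct monomials are orthogonal and $\|\xi^\alpha\|^2=\prod_i\alpha_i!$. Let $D=\frac12\sum_i\partial^2/\partial\xi_i^2$. The operator $e^{-D}$ turns $\xi^\alpha$ into the product of Hermite polynomials $\prod_i{\rm He}_{\alpha_i}(\xi_i)$. Their orthogonality \cite{janson} gives, for standard Gaussian $\xi$,
\begin{equation}
\E{fg}=(e^Df,e^Dg).
\label{eq:iso}
\end{equation}
Let $|A|$ be the Euclidean norm of a tensor, and let $\tr$ contract two of its indices. The coefficient tensor of $D^jf$ is $n!\,\tr^jA/(2^j(n-2j)!)$, so that for $f\in\cP_n$
\begin{equation}
\E{f^2}=\sum_j\frac{\|D^jf\|^2}{(j!)^2}=\sum_j\rho_j|\tr^jA|^2,\qquad
\rho_j=\frac{(n!)^2}{4^j(j!)^2(n-2j)!}.
\label{eq:var1}
\end{equation}
The coefficient tensors of (\ref{eq:RK}) have $m_{|\pi|}$ entries $\pm(|\pi|-1)!/m_{|\pi|}$ for each $\pi$ in the sum. Therefore
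\begin{equation}
\|R\|^2=n!\,\beta,\qquad \|K\|^2=n!\sum_\pi w_\pi .
\end{equation}

Next we compute $e^DR$. Under an arbitrary law with moments $\mu_s$ and formal series $M(t)=\sum\mu_st^s/s!$, the expected value of $R$ is the coefficient of $t^n/n!$ in $\ln(M(t)-\mu_1t)$. Applying $e^D$ means averaging over added standard Gaussian noise, which multiplies $M$ by $e^{t^2/2}$. Since $n\ge3$, the expected value of $e^DR$ is the same coefficient of $\ln(M(t)-\mu_1te^{-t^2/2})$. A symmetric polynomial is determined by its expected values, because the moments satisfy no polynomial identity. Thus $e^DR$ arises from $R$ by replacing, in every monomial, each odd power according to
\begin{equation}
\xi_i^{2l+1}\ \longmapsto\ \xi_i^{2l+1}-(-1)^l(2l+1)!!\,\xi_i\qquad(l\ge1).
\label{eq:sub}
\end{equation}
In particular,
\begin{equation}
D^jR\in\cN_{n-2j}\qquad(j\ge1).
\label{eq:DR}
\end{equation}
The same argument with $\ln M(t)$ gives $DK=0$.

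Replacing $\xi_i^3$ by $3\xi_i$ multiplies the squared norm of a term by $3/2$. A monomial of $e^DR$ of degree $n-2j$ with exactly $j$ exponents equal to one can arise only by $j$ such replacements, and only from one monomial of $R$. Keeping these monomials alone, we find
\begin{equation}
\|DR\|^2=\tfrac32\,n!\,\delta,\qquad
\E{R^2}\ge n!\sideset{}{'}\sum_\pi(5/2)^{N_3(\pi)}w_\pi\ge n!\,(\beta+\tfrac32\delta).
\label{eq:varR}
\end{equation}

\subsection{Several correlated variables}
Write the Gaussian samples as $x_{r,i}=v_r\cdot\eta_i$, with independent standard Gaussian vectors $\eta_i\in\mathbb R^d$, $d={\rm rank}\,\Sigma$, and $v_r\cdot v_s=\Sigma_{rs}$. Let $G$ be the symmetrization of $v_1\otimes\dots\otimes v_n$. Then $|G|^2=\per\Sigma/n!$. As a polynomial in the $md$ components of the $\eta_i$, the estimator $\hat f$ has the symmetric coefficient tensor $A\otimes G$, whose $j$th trace is $\tr^jA\otimes\tr^jG$. Equation (\ref{eq:var1}) yields
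\begin{equation}
\E{\hat f^2}=\sum_j\rho_j\,|\tr^jA|^2\,|\tr^jG|^2 .
\label{eq:var2}
\end{equation}
Taking traces can increase the norm of a general symmetric tensor. For symmetrized products of real vectors, however, we claim
\begin{equation}
|\tr^jG|\le|G|\qquad(0\le 2j\le n).
\label{eq:trace}
\end{equation}

To prove this, take independent standard Gaussian vectors $\eta,\eta'\in\mathbb R^d$ and put, for $0\le t\le1$,
\[
z_t=\sqrt{\tfrac{1+t}2}\,\eta+{\rm i}\sqrt{\tfrac{1-t}2}\,\eta',\qquad
\phi(t)=\Big\langle\prod_r|v_r\cdot z_t|^2\Big\rangle .
\]
The matrices $\E{z_tz_t^{*\rm T}}$ and $\E{z_tz_t^{\rm T}}$ are $I$ and $tI$. Among the pairings of $n$ factors $z_t$ and $n$ factors $z_t^*$, exactly $\rho_j$ have $j$ pairs inside each group. Wick's theorem therefore gives
\begin{equation}
\phi(t)=\sum_j\rho_j|\tr^jG|^2\,t^{2j}.
\label{eq:phi}
\end{equation}
On the other hand, since $v_r$ is real, $\zeta_r=v_r\cdot z_0$ satisfies
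\[
|v_r\cdot z_t|^2=|\zeta_r|^2+\tfrac t2\zeta_r^2+\tfrac t2\zeta_r^{*2}.
\]
Expand the product over $r$. The law of $z_0$ is invariant under a common phase factor, so only terms with equally many factors $\zeta_r^2$ and $\zeta_r^{*2}$ contribute. There are $n!/((j!)^2(n-2j)!)$ terms with $j$ of each. The expected value of every one of them has modulus at most $(t/2)^{2j}\phi(0)$. As $\phi(0)=n!|G|^2$, the coefficient of $t^{2j}$ in $\phi$ is at most $\rho_j|G|^2$. This proves (\ref{eq:trace}).

The coefficients in (\ref{eq:phi}) are those of \cite[Theorem~1.3]{frenkel} with both matrices equal to $\Sigma$. For $2j=n$, (\ref{eq:trace}) bounds the squared hafnian of $\Sigma$ by $2^{-n}\binom n{n/2}\per\Sigma$. Mehrdad recently proved the opposite inequality for nonnegative symmetric matrices with one positive eigenvalue \cite{mehrdad}.

Combining (\ref{eq:var1}), (\ref{eq:var2}), and (\ref{eq:trace}), we obtain for all $f\in R+\cN_n$
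\begin{equation}
V_\Sigma(\hat f)\le\frac{\E{f^2}}{n!}\,\per\Sigma .
\label{eq:transfer}
\end{equation}
Equality holds if $\Sigma$ has rank one. If $Df=0$ it holds for all $\Sigma$, and so $V_\Sigma(\hat K)=\per\Sigma\,\sum_\pi w_\pi$.

\section{Gauss-optimal Estimators}
\label{sec:go}
\subsection{Known covariance}
\label{sec:known}
We first allow any space $\cU$ and fix an admitted Gaussian law. In the $L^2$ space of one sample, let $\Pi$ be the orthogonal projection onto $\cU^\perp$. It fixes the constants. We claim that
\begin{equation}
\Pi^{\otimes m}U=0
\label{eq:null}
\end{equation}
for every square-integrable unbiased estimator $U$ of zero that is symmetric in the samples.

Let $h\in\cU^\perp$ be bounded. For small $\epsilon$, reweighting the Gaussian law by $1+\epsilon h$ and normalizing gives an admitted law. Hence $\E{U\prod_i(1+\epsilon h(\vec x_i))}=0$, and the coefficient of $\epsilon^m$ shows that $U\perp h^{\otimes m}$. By symmetry and polarization, $U\perp h_1\otimes\dots\otimes h_m$ for all bounded $h_i\in\cU^\perp$. Such functions are dense in $\cU^\perp$, since this space is closed and has finite codimension. This proves (\ref{eq:null}).

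Now let $c_0$ be a symmetric unbiased polynomial estimator. The polynomial $\Pi^{\otimes m}c_0$ is unbiased too. Indeed, it differs from $c_0$ by a sum of terms $u(\vec x_i)q$, with $u\in\cU$ and $q$ a polynomial in the other samples. Symmetrization followed by $\Pi^{\otimes m}$ is an orthogonal projection, and by (\ref{eq:null}) it maps every square-integrable unbiased estimator to $\Pi^{\otimes m}c_0$. Consequently $\Pi^{\otimes m}c_0$ is the almost surely unique unbiased estimator of least variance at the given Gaussian law.

Return to average-free variables and take $c_0=\hat R$. The operator $\Pi^{\otimes m}$ removes exactly those Hermite products that have degree one in some sample $\eta_i$. The Hermite component of $\hat R$ of degree $n-2j$ has a coefficient tensor proportional to $\tr^jA\otimes\tr^jG$, where $A$ belongs to $R$. It is removed for $j\ge1$ by (\ref{eq:DR}), and it is kept for $j=0$ because $R\in\cW_n$. The optimal estimator $c_n^{(\Sigma)}$ is thus $\hat R$ with every product $x_B$ replaced by its Wick product with respect to $\Sigma$. Its variance is the term $j=0$ of (\ref{eq:var2}),
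\begin{equation}
V_\Sigma(c_n^{(\Sigma)})=\beta\,\per\Sigma .
\label{eq:oracle}
\end{equation}
For one variable and $n=3$ this estimator is $\overline{x^3}-3\sigma^2\overline x$.

\subsection{Unknown covariance}
Let $T$ be the unique minimizer of the positive definite quadratic form (\ref{eq:var1}) on $R+\cN_n$. We define
\begin{equation}
c_n^{\rm(Go)}=\hat T,\qquad \gamma=\E{T^2}/n! .
\label{eq:def}
\end{equation}
By uniqueness $T$ is symmetric. Hence
\begin{equation}
T=R+\sum_\lambda b_\lambda[\lambda],
\label{eq:ls}
\end{equation}
where $\lambda$ runs over the integer partitions of $n$ that contain a part one and have at most $m$ parts. Distinct brackets are orthogonal for $(\cdot,\cdot)$, and
\begin{equation}
\|[\lambda_1,\dots,\lambda_k]\|^2=\frac{\prod_i\lambda_i!\prod_s\nu_s!}{m_k},\qquad
D[\lambda_1,\dots,\lambda_k]=\sum_i\binom{\lambda_i}2[\dots,\lambda_i-2,\dots].
\label{eq:rules}
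\end{equation}
Here $\nu_s$ counts the parts equal to $s$, and parts equal to zero are deleted. The $b_\lambda$ thus solve an explicit linear least squares problem whose size is bounded independently of $m$. The following theorem, our main result, shows that this finite problem gives the answer for all estimators and all covariance matrices.

\begin{theorem}
\label{thm}
Let $n$ and $m$ satisfy (\ref{eq:range}), and let all variables be real and average-free.
\begin{enumerate}
\item For every $\Sigma$, the least variance $V_\Sigma$ of an unbiased estimator of $C_n$ is $\beta\per\Sigma$.
\item The estimator $c_n^{\rm(Go)}$ is unbiased and satisfies $V_\Sigma(c_n^{\rm(Go)})\le\gamma\per\Sigma$ for all $\Sigma$, with equality for rank one. Every unbiased estimator $c$ satisfies
\[
\sup_{\Sigma\ \text{positive definite}}\frac{V_\Sigma(c)}{\per\Sigma}\ge\gamma .
\]
For one variable, an unbiased estimator with Gaussian variance at most $n!\,\gamma\,\sigma^{2n}$ for all $\sigma>0$ equals $T$ almost everywhere.
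\item The two constants obey
\begin{equation}
\beta\le\gamma\le\beta+\frac{3\delta}{m+n-2}\le\frac{m+2n-2}{m+n-2}\,\beta\le2\beta .
\label{eq:gap}
\end{equation}
\end{enumerate}
\end{theorem}

Part 1 is (\ref{eq:oracle}), and the upper bound of part 2 is (\ref{eq:transfer}). The rest of part 2 is proved in Appendix~\ref{app:minimax} and part 3 in Appendix~\ref{app:gap}. The factor $(m+2n-2)/(m+n-2)$ is attained for $n=3$, see (\ref{eq:c3}). For fixed $n\ge4$ we have $\delta=O(m^{-2})$ and $\beta\sim1/m$, so that $\gamma/\beta=1+O(m^{-2})$.

\subsection{Comparison with known estimators}
\label{sec:comp}
Sort monomials into \emph{parity classes} by the set of indices that carry an odd exponent. Different classes are orthogonal under the Gaussian law, and $\cN_n$ is spanned by monomials. The minimization that defines $T$ can therefore be done class by class. In particular $T$ vanishes in every class in which $R$ does. It follows that $T$ does not contain $\xi_1\cdots\xi_n$, whereas $K$ does. Thus $\E{T^2}<\E{K^2}$, and (\ref{eq:transfer}) gives
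\begin{equation}
V_\Sigma(c_n^{\rm(Go)})<V_\Sigma(\hat K)\qquad\text{whenever }m\ge n\text{ and }\per\Sigma>0 .
\end{equation}

The reduced estimator is optimal for $n$ independent variables, since $\tr G=0$ in that case. Its weakness appears with correlations. For $n\ne4$ we have $\delta>0$, so (\ref{eq:varR}) and (\ref{eq:gap}) give $\E{R^2}>\E{T^2}$. For $n=4$ we have $DR=0$ and hence $T=R$. \emph{Four is thus the only order $n\ge3$ at which the reduced estimator of one variable is Gauss-optimal.}

For odd $n$, (\ref{eq:sub}) shows that the brackets with one part in $e^DR$ are $[n]\pm n!!\,[1]$. All others have squared norm $O(m^{-2})$. Since $m\gamma\to1$, we find
\begin{equation}
\lim_{m\to\infty}\frac{\E{R^2}}{\E{T^2}}=1+\frac{n!!}{(n-1)!!}=\frac52,\ \frac{23}8,\ \frac{51}{16},\ \dots\qquad(n=3,5,7,\dots),
\end{equation}
which is unbounded in $n$. Short records give larger gains. Appendix~\ref{app:large} shows that for $m=n$ and all large $n$
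\begin{equation}
V_\Sigma(\hat K)\ge2^n\,V_\Sigma(c_n^{\rm(Go)})\quad\text{for all }\Sigma,\qquad
\E{R^2}\ge1.05^n\,\E{T^2}.
\label{eq:exp}
\end{equation}

\section{Estimators for $C_3$, $C_5$, and $C_6$}
\label{sec:low}
For $n=3,5,6$ the reduced estimators are $[3]$, $[5]-10[3,2]$, and $[6]-15[4,2]+30[2,2,2]-10[3,3]$. The class with only even exponents contains no free term. It remains to treat the classes $\{i\}$ for $n=3,5$ and $\{i,j\}$ for $n=6$. In each of them the part of $R$ is invariant under orthogonal maps of the other coordinates. Averaging over these maps preserves the space of free terms and does not increase the variance. The optimum therefore depends on the other coordinates only through
\[
S_i=\sum_{l\ne i}\xi_l^2\qquad\text{or}\qquad S_{ij}=\sum_{l\ne i,j}\xi_l^2 .
\]
A sum of $k$ such squares has the moments $k$, $k(k+2)$, $k(k+2)(k+4)$, and so on.

For $n=3$, the minimum of $\E{\xi_i^2(\xi_i^2-bS_i)^2}=15-6(m-1)b+(m^2-1)b^2$ lies at $b=3/(m+1)$. This leads to
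\begin{equation}
c_3^{\rm(Go)}=\frac{m+4}{m+1}\,\overline{xyz}-\frac m{m+1}\big(\overline{xy}\ \overline z+\overline{xz}\ \overline y+\overline{yz}\ \overline x\big),\qquad
m\gamma=\frac{m+4}{m+1}.
\label{eq:c3}
\end{equation}
For one variable this is $[3]-\frac{3(m-1)}{m+1}[2,1]$, with the variance found in \cite{sh}. The formula printed there has $\overline{x^2}\,\overline x$ in place of $[2,1]$. It must be read with distinct sample indices, since $\E{\overline{x^2}\,\overline x}=C_3/m$ would cause a bias.

For $n=5$ the only free term is $\xi_iS_i^2$. Its second moment is $(m-1)(m+1)(m+3)(m+5)$, and its product with $\xi_i^5-10\xi_i^3S_i/(m-1)$ has expected value $-15(m+1)(m+7)$. We obtain
\begin{equation}
T=\frac1m\sum_i\Big(\xi_i^5-\frac{10}{m-1}\,\xi_i^3S_i+b\,\xi_iS_i^2\Big),\qquad
b=\frac{15(m+7)}{(m-1)(m+3)(m+5)} .
\end{equation}
Subtracting $15(m+1)(m+7)b$ from $m\E{R^2}=345+3000/(m-1)$ gives
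\begin{equation}
m\gamma=1+\frac{10}{m-1}+b .
\end{equation}

For $n=6$ we replace $\xi_i^3\xi_j^3$ by $\xi_i\xi_jq_{ij}$, where
\[
q_{ij}=\xi_i^2\xi_j^2+b_1(\xi_i^4+\xi_j^4)+b_2(\xi_i^2+\xi_j^2)S_{ij}+b_3S_{ij}^2 .
\]
The normal equations for minimizing $\E{\xi_i^2\xi_j^2q_{ij}^2}$ are
\begin{equation}
\begin{pmatrix}78&10(m-2)&m(m-2)\\50&8m&m(m+2)\\30&6(m+2)&(m+2)(m+4)\end{pmatrix}
\begin{pmatrix}b_1\\b_2\\b_3\end{pmatrix}=-\begin{pmatrix}21\\15\\9\end{pmatrix}.
\end{equation}
With $\Delta=m^2+12m+50$ their solution is $(b_1,b_2,b_3)=(-3(m+5),-3(m+2),9)/\Delta$, and the minimum is $36+216(m+5)/\Delta$. Hence
\begin{align}
T&=[6]-15[4,2]+30[2,2,2]-\frac{10}{m_2}\sum_{i\ne j}\xi_i\xi_jq_{ij},\\
m\gamma&=1+\frac{25}{m-1}+\frac{60}{(m-1)(m-2)}+\frac{60(m+5)}{(m-1)\Delta}.
\end{align}

\section{Estimators for $C_4$}
\label{sec:c4}
We turn to the conjecture of \cite{sh} and keep the labels used there. Each reduced fourth order estimator belongs to one of the spaces $\cU$ in Table~\ref{tab:c4}. Complex variables count as pairs of real ones. The estimator is $c=\sum_\pi a_\pi[\pi]$, with the coefficients of (\ref{eq:cum}), where all partitions with a block product $x_B\in\cU$ are omitted. We let $m$ be large enough for $c$ to be defined.

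By Section~\ref{sec:known}, $c$ has the least variance at an admitted Gaussian law if and only if $\Pi^{\otimes m}c=c$. By symmetry, this means that $c\,u(\vec x_1)$ integrates to zero over the first sample for every $u\in\cU$. That integral is
\[
\frac1m\sum_\pi a_\pi\sum_{B\in\pi}\E{u\,x_B}\,[\pi\setminus\{B\}],
\]
with brackets formed from the other $m-1$ samples. Different pairs $(\pi,B)$ contribute different monomials. The condition
\begin{equation}
\E{u\,x_B}=0\quad\text{for all $u\in\cU$ and all blocks $B$ that occur in $c$}
\label{eq:crit}
\end{equation}
is therefore always sufficient for optimality. It is also necessary if the Gaussian law is nonsingular.

\begin{table}[t]
\centering
\caption{The admitted nonsingular Gaussian laws at which the reduced estimators of $C_4$ are optimal among all unbiased estimators.}
\label{tab:c4}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{llll}
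Label & Cumulant & $\cU$ is spanned by & Optimal\\ \hline
(d) & $C_4(x,y,z,w)$ & $x,y,z,w$ & always\\
(j) & & $x,y,z,w$ and their six mixed products & always\\
(e) & & $x$ & iff all four are average-free and independent\\
(f) & & $x,y$ & iff all four are average-free and $(x,y)$ is independent of $(z,w)$\\
(g) & & $x,y,z$ & iff all four are average-free and independent\\
(ca) & $C_4(a,a^*,b,b^*)$ & $a,b,ab,ab^*$ and conjugates & always\\
(cb) & & $a,b,ab$ and conjugates & iff $\E{a^2}=\E{b^2}=0$\\
(cc) & & $b,ab,ab^*$ and conjugates & always\\ \hline
\end{tabular}
\end{table}

In cases (d), (j), (ca), and (cc), each product of a spanning function and a block changes sign under a symmetry of the law. For (d) this is the reversal of all variables. For (j) it is the reversal of a single one, for (ca) that of $a$ or of $b$, and for (cc) that of $b$. So (\ref{eq:crit}) always holds.

In case (cb), the blocks $ab^*$ and $a^*b$ with $u=ab$ give $\E{a^2}\E{bb^*}$ and $\E{b^2}\E{aa^*}$. If these vanish, the law is invariant under a common phase factor, which implies all of (\ref{eq:crit}).

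In cases (e), (f), and (g), let $v$ be a variable with unknown average. The block $xv$ with $u=x$ forces $\E v=0$. All blocks of even size then satisfy (\ref{eq:crit}). The block $v$ forces $v$ to be independent of the variables in $\cU$. This leaves the blocks of size three. In (e) they require $\E{yz}=\E{yw}=\E{zw}=0$. In (f) the blocks $xyz$ and $xyw$ require nothing more. In (g) the block $xyz$ requires $\E{xy}z+\E{xz}y+\E{yz}x$ to be orthogonal to $\cU$, and hence zero. This completes Table~\ref{tab:c4}.

The conjecture is thus true in a strong form for $c_4^{\rm(d)}$. In general it is false, even among the polynomial estimators considered in \cite{sh}. Take $C_4(x,x,x,w)$ where only $\E x=0$ is known, and put $g_i=x_i^3-\frac3{m-1}x_i\sum_{l\ne i}x_l^2$. We compare
\begin{equation}
c_4^{\rm(g)}=\frac1m\sum_iw_ig_i-\frac1{m_2}\sum_{i\ne k}x_i^3w_k
\qquad\text{and}\qquad
\tilde c=\frac1{m-1}\sum_i(w_i-\overline w)\,g_i .
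\end{equation}
Both are unbiased, because $\E{w_ig_i}=\E{x^3w}-3\E{x^2}\E{xw}$ and $\E{w_kg_i}=\E{x^3}\E w$ for $k\ne i$. Let $x$ and $w$ be independent Gaussian variables of unit variance with $\E w=\mu$. The $g_i$ are orthogonal, with $\E{g_i^2}=6+18/(m-1)$. For $\mu=0$ the two sums in $c_4^{\rm(g)}$ are orthogonal. A shift of $w$ by $\mu$ adds the orthogonal term $-3\mu[2,1]$ to $c_4^{\rm(g)}$ and leaves $\tilde c$ unchanged. It follows that
\begin{equation}
mV(c_4^{\rm(g)})=6+\frac{33+9(m+1)\mu^2}{m-1},\qquad
mV(\tilde c)=6+\frac{24}{m-1}+\frac{18}{(m-1)^2}.
\end{equation}
For $m\ge4$ the estimator $\tilde c$ is strictly better for every $\mu$, including $\mu=0$. The ratio of the variances is unbounded in $\mu$.

\section{Numerical Example}
Table~\ref{tab:num} evaluates the exact variances for one Gaussian variable and $m=10$. At orders five and six, $c_n^{\rm(Go)}$ has less than half the variance of either the k-statistic or the reduced estimator. Exact knowledge of $\sigma$ would save less than a further eight percent.

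\begin{table}[t]
\centering
\caption{Scaled variance $mV/(n!\,\sigma^{2n})$ for $m=10$.}
\label{tab:num}
\begin{tabular}{ccccc}
$n$ & k-statistic & reduced & $c_n^{\rm(Go)}$ & $\sigma$ known\\ \hline
3 & 1.39 & 2.50 & 1.27 & 1.00\\
4 & 2.18 & 1.33 & 1.33 & 1.33\\
5 & 4.96 & 5.65 & 2.26 & 2.11\\
6 & 17.90 & 10.44 & 4.98 & 4.61\\ \hline
\end{tabular}
\end{table}

\section{Consistency}
Although $c_n^{\rm(Go)}$ is tuned to Gaussian data, it is consistent under every admitted law. Fix $n$ and let $m\ge n$. By (\ref{eq:var1}) and (\ref{eq:rules}), the coefficients $b_\lambda$ in (\ref{eq:ls}) solve a weighted least squares problem of full column rank in which only the positive weights depend on $m$. By Cramer's rule and the Cauchy--Binet formula, the solution is a convex combination of the solutions of the nonsingular square subsystems \cite{bental}. These do not depend on the weights, so the $b_\lambda$ are bounded in $m$. Each $[\pi]$ has variance $O(m^{-1})$, because terms with disjoint sample indices are independent. Hence $V(c_n^{\rm(Go)})=O(m^{-1})$.

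\section{Conclusion}
For real average-free variables, one small least squares problem gives the minimax unbiased estimator of a cumulant of any order. Not knowing the covariance matrix costs at most a factor of two in Gaussian variance, whereas the k-statistic and the reduced estimator can lose an exponential factor. At fourth order we found exactly where each reduced estimator is optimal. If only some averages are known, Section~\ref{sec:known} still gives the optimum at each fixed Gaussian law, but we have not solved the corresponding minimax problem.

\appendices
\section{Optimality Among All Unbiased Estimators}
\label{app:minimax}
We begin with one variable. Angle brackets refer to standard Gaussian $\xi$.

Since $T$ is a minimizer, the functional $f\mapsto\E{Tf}$ on $\cP_n$ vanishes on $\cN_n$. It therefore equals $(p,f)$ for some $p\in\cW_n$. Put $H=e^{-D}p$. By (\ref{eq:iso}), $\E{Hf}=(p,f)$ for $f\in\cP_n$, so $T-H$ is orthogonal to $\cP_n$ under the Gaussian law. Moreover $\Pi^{\otimes m}H=H$, because no factor ${\rm He}_1$ occurs in $H$.

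Let $\mathcal E_k=\cP_k\oplus\cP_{k-2}\oplus\cdots$ and $L=|\xi|^2-\xi\cdot\nabla-m-n$. The map $L:\mathcal E_{n-2}\to\mathcal E_n$ raises the degree by two and is thus injective. Integration by parts gives $\E{f\,LQ}=\E{Q\,(\xi\cdot\nabla-n)f}=0$ for $f\in\cP_n$. By counting dimensions, the range of $L$ is the whole Gaussian orthogonal complement of $\cP_n$ in $\mathcal E_n$. Hence there is a polynomial $Q$ with
\begin{equation}
T=H+LQ .
\end{equation}

Let $c$ be a symmetric unbiased estimator and $U=c-T$. For each real $\tau$, the function $U_\tau(\xi)=e^{-n\tau}U(e^\tau\xi)$ is a symmetric unbiased estimator of zero. With the standard Gaussian density $\varphi$, put
\[
g(\tau)=\E{U_\tau Q}=e^{-(n+m)\tau}\int U(y)\,(Q\varphi)(e^{-\tau}y)\,dy .
\]
As $U$ is integrable under every centered Gaussian law, we may differentiate under the integral. This gives $g'(\tau)=\E{U_\tau LQ}$. If $c$ has finite variance at $\sigma=e^\tau$, then (\ref{eq:null}) gives $\E{U_\tau H}=0$, and so $g'(\tau)=\E{U_\tau T}$. With $\kappa=1+\E{Q^2}$, the Cauchy--Schwarz inequality yields
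\begin{equation}
\sigma^{-2n}V_{\sigma^2}(c)-n!\,\gamma=2g'(\tau)+\E{U_\tau^2}\ge2g'(\tau)+g(\tau)^2/\kappa .
\label{eq:ode}
\end{equation}

Suppose that the left side is at most $-\epsilon<0$ for all large $\tau$. Then the bounded function $\arctan(g/\sqrt{\kappa\epsilon})$ has derivative at most $-\frac12\sqrt{\epsilon/\kappa}$ on a half-line, which is impossible. Symmetrization does not increase variances. Therefore every unbiased estimator obeys
\begin{equation}
\limsup_{\sigma\to\infty}\sigma^{-2n}V_{\sigma^2}(c)\ge n!\,\gamma .
\label{eq:limsup}
\end{equation}

Suppose next that the left side of (\ref{eq:ode}) is at most zero for all $\tau$. Then $g$ is nonincreasing, and $(1/g)'\ge1/(2\kappa)$ wherever $g\ne0$. If $g(\tau_0)<0$, then $1/g$ stays negative for $\tau>\tau_0$ while growing at least linearly, which is impossible. The case $g(\tau_0)>0$ is excluded in the same way by letting $\tau\to-\infty$. So $g=0$, and (\ref{eq:ode}) gives $U=0$ almost everywhere. For a non-symmetric $c$ this shows that its symmetrization is $T$. Then $V(c)=V(T)+V(c-T)$, and again $c=T$.

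Finally, let $c$ be an unbiased estimator for $n$ variables. Given samples of one average-free variable $y$, apply $c$ to samples of $(y+\eta_1,\dots,y+\eta_n)$ with independent standard Gaussian noise $\eta_r$, and integrate over the noise. Call the result $c'$, setting it to zero where the integral does not exist. Independent Gaussian noise does not change a cumulant of order $n\ge3$. By Fubini's theorem, $c'$ is thus unbiased for $C_n(y,\dots,y)$. Jensen's inequality gives $V_{\sigma^2}(c')\le V_\Sigma(c)$ for $\Sigma=\sigma^2J+I$, where $J$ is the matrix of ones. This $\Sigma$ is positive definite, and $\per\Sigma\sim n!\,\sigma^{2n}$ as $\sigma\to\infty$. Now (\ref{eq:limsup}) completes the proof of part 2 of Theorem~\ref{thm}.

\section{The Cost of an Unknown Covariance}
\label{app:gap}
The first inequality in (\ref{eq:gap}) follows from $\E{T^2}\ge\|T\|^2\ge\|R\|^2$. The last two follow from (\ref{eq:beta}) and $m\ge2$. For the second we construct a correction $u\in\cN_n$ of $R$. All adjoints and projections refer to $(\cdot,\cdot)$.

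The adjoint $D^*$ is multiplication by $|\xi|^2/2$, and $DD^*-D^*D=k+m/2$ on $\cP_k$. The operator $D$ maps $\cN_k$ into $\cN_{k-2}$. Call this restriction $D_k$. Its adjoint is $D_k^*=P_\cN D^*$, where $P_\cN$ and $P_\cW$ are the two projections. For a monomial $\xi^\alpha\in\cW_k$ we have
\[
P_\cN D\xi^\alpha=\sum_{i:\,\alpha_i=3}3\,\xi^\alpha/\xi_i^2 .
\]
Each term has squared norm $\frac32\|\xi^\alpha\|^2$, and different pairs $(\alpha,i)$ give different monomials. Hence $P_\cN D:\cW_k\to\cN_{k-2}$ and its adjoint $P_\cW D^*$ have squared norm at most $\frac32\lfloor k/3\rfloor$. For $h\in\cN_{k-2}$ we conclude that
\begin{equation}
\|D_k^*h\|^2=\|D^*h\|^2-\|P_\cW D^*h\|^2\ge a_k\|h\|^2+\|Dh\|^2,\qquad
a_k=\frac m2+k-2-\frac32\Big\lfloor\frac k3\Big\rfloor\ge\frac{m+k-4}2 .
\label{eq:coer}
\end{equation}
For $k\ge3$ we have $a_k>0$. So $D_kD_k^*$ is invertible, and the nonzero eigenvalues of $D_k^*D_k$ are at least $a_k$. Also $(D_nD_n^*)^{-1}\le(a_n+D_{n-2}^*D_{n-2})^{-1}$ as quadratic forms.

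By (\ref{eq:DR}), $DR\in\cN_{n-2}$. Write $DR=r_0+r_1$, where $r_0$ lies in the kernel of $D_{n-2}$ and $r_1$ is orthogonal to it. Put
\[
h=-\frac{a_n}{a_n+1}\,r_0-r_1,\qquad u=D_n^*(D_nD_n^*)^{-1}h\in\cN_n .
\]
Then $D(R+u)=r_0/(a_n+1)$ and $D^2(R+u)=0$, while
\[
\|u\|^2=(h,(D_nD_n^*)^{-1}h)\le\frac{a_n\|r_0\|^2}{(a_n+1)^2}+\big(r_1,(a_n+D_{n-2}^*D_{n-2})^{-1}r_1\big).
\]
Since $(R,u)=0$, equation (\ref{eq:var1}) gives
\begin{equation}
\E{(R+u)^2}\le\|R\|^2+\frac{\|r_0\|^2}{a_n+1}+\big(r_1,(a_n+D_{n-2}^*D_{n-2})^{-1}r_1\big).
\label{eq:trial}
\end{equation}
Let $s=(m+n-2)/2$, so that $a_n+1\ge s$. The last term of (\ref{eq:trial}) is at most $\|r_1\|^2/s$ in all cases. For $n=3,4$ we have $D_{n-2}=0$ and thus $r_1=0$. For $n=5$ we have $a_5=s$. For $n\ge6$ we have $a_{n-2}\ge1$, and the term is at most $\|r_1\|^2/(a_n+a_{n-2})$. With (\ref{eq:varR}) we arrive at
\[
n!\,\gamma\le\|R\|^2+\frac{\|DR\|^2}s=n!\Big(\beta+\frac{3\delta}{m+n-2}\Big).
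\]

\section{Gains at Large Order}
\label{app:large}
Let $m=n$, and let $e_k$ be the coefficient of $t^n$ in $(e^t-1-t)^k$. There are $n!\,e_k/k!$ partitions into $k$ blocks of size at least two, so
\[
\beta=n!\sum_{1\le k\le n/2}\frac{e_k}{k^2\binom nk}.
\]
The series $e^t-1-t$ is dominated coefficientwise by $t^2/(2(1-t/3))$. Hence $e_k\le(9/2)^k3^{-n}\binom{n-k}k$. Put $N=2n-2k$ and $y=\sqrt2/3$. From $\binom Nn(2-y)^ny^{n-2k}\le2^N$ and $\binom N{N/2}\ge2^N/(2n)$ we get
\[
\binom{n-k}k\Big/\binom nk=\binom Nn\Big/\binom N{N/2}\le2n\,(2-y)^{-n}y^{2k-n}.
\]
Since $y^2=2/9$ and $3y(2-y)>2.16$, it follows that
\begin{equation}
\gamma\le2\beta\le8n\cdot n!\cdot2.16^{-n}.
\label{eq:gammabound}
\end{equation}
The partition into $n$ blocks alone contributes $n!/n^2$ to $\sum_\pi w_\pi$. This proves the first claim of (\ref{eq:exp}).

For the second, keep in (\ref{eq:varR}) only the partitions into $p$ pairs and $q$ triples, for one choice of $p,q=n/5+O(1)$ with $2p+3q=n$. With $k=p+q$, Stirling's formula gives
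\[
\frac{\E{R^2}}{n!}\ge n!\,\frac{\binom kp\,2^{-p}(5/12)^q}{k^2\binom nk}=n!\Big(\frac{18}{625}+o(1)\Big)^{n/5}.
\]
This exceeds $n!\cdot2.04^{-n}$ for large $n$. As $2.16/2.04>1.05$, the claim follows from (\ref{eq:gammabound}).

\end{document}
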